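# Fixed-Input Regret in Online Non-Stochastic Control with an On/Off Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on/off actuator has two fixed inputs, so competing with the best fixed input means matching the better of "always on" and "always off". We ask how hard this is when smooth convex costs and disturbances are adversarial and the learner sees only the cost gradient at the current state. We determine the minimax regret of every stable linear plant up to logarithmic factors. For a first-order lag, it is $\sqrt T$ if the pole is at least $1/3$ and linear otherwise. For every other plant, it is at least $T^{2/3}$ and is given by a shortest-path problem on the fractal set of reachable states. In particular, a damped oscillator admits sublinear regret exactly when its pole lies in the Mandelbrot set for pairs of linear maps. We exhibit an oscillator whose minimax regret is $T^{0.7063\ldots}$.

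## I. INTRODUCTION

Thermostats, pumps and relays act on a plant through two input values. We study online non-stochastic control with such an actuator. The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t\in\mathcal U. \tag{1}$$

The learner pays a convex cost $f_t(x_t)$ and receives the gradient $\nabla f_t(x_t)$. Following Hebbar and Langbort [1], we measure the regret

$$\mathcal R_u(T)=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal U}\sum_{t=1}^T f_t(x_t^u), \tag{2}$$

where $\{x_t^u\}$ is the trajectory under the constant input $u$.

The only stated assumption on $\mathcal U$ in [1] is boundedness, but the $O(\sqrt T)$ bound proved there projects onto the set of steady states and needs that set to be convex. When $\mathcal U$ has two points, a small projected step never leaves the current steady state. *Can another algorithm compete with the better of the two inputs?*

The difficulty is one of information. To compare two steady states using gradients, the learner has to integrate along a route between them. It can take measurements only at states reachable by switching, and these typically form a fractal. Our results, up to logarithmic factors, are as follows.

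| Plant | Minimax regret |
|---|---|
| First-order lag with pole in $[1/3,1)$ | $\sqrt T$ |
| First-order lag with pole in $[0,1/3)$ | $T$ |
| Every other stable plant | $\Phi(T)$ of Definition 5 |
| – with an excited mode of modulus below $1/2$ | $T$ |
| – controllable, of order at least two, and sampled fast enough | $T^{2/3}$ |
| – the oscillator of Theorem 9 | $T^{0.7063\ldots}$ |

*a) Background:* Agarwal et al. [2] introduced online non-stochastic control with linear feedback as the benchmark. The fixed-input benchmark comes from [1], and the steady-state approach is developed further in [3]. Kumar et al. [4] give worst-case tight bounds for online convex optimization with unbounded memory. Xu [5] characterizes the minimax regret for general policy classes when inputs are unconstrained and whole cost functions are revealed. These results rely on convex input or decision sets. We know of no earlier regret characterization for a finite input set under gradient feedback.

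*b) Other Relevant Literature:* Our problem is a partial monitoring game with memory. Finite memoryless games have minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ [6]. Lattimore [7] constructs games with infinitely many outcomes that realize any exponent in $[1/2,1]$. Bandits with switching costs have regret $T^{2/3}$ [8], [9]. We borrow batching from [8] and the log-barrier update from the bandit literature, see [10]. Estimating a difference of values by a gradient at a random point of a segment is used in [11]. A saving from Jensen's inequality pays for learning under strong convexity in [5]; here a saving of this kind pays for bias.

On the geometric side, our lower bound is a quantitative version of Whitney's function that is not constant on a connected critical set [12]. Chain conditions for such sets appear in [13]. Our reachable sets are the attractors studied in [14]–[16].

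*c) Roadmap:* Section II fixes the model and defines $\Phi$. Section III gives the algorithms and regret bounds, first for lags and then for all other plants. Section IV compares our setting with that of [1], and Section V works out examples. Complete proofs are in the Appendix.

## II. PROBLEM SETUP

The learner knows $A$, $B$, $T$ and the constants $G,\beta$ below, and may randomize. The adversary fixes $\{f_t,w_t\}$ in advance. In round $t$, the learner observes $x_t\in\mathbb R^N$, picks $u_t$, and then receives $\delta_t=\nabla f_t(x_t)$.

### A. Assumptions

**Assumption 1 (Stability).** The spectral radius of $A$ is less than one.

**Assumption 2 (On/off input).** $\mathcal U=\{u^-,u^+\}$, and $b\triangleq B(u^+-u^-)/2$ is nonzero.

**Assumption 3 (Costs).** Each $f_t$ is convex and differentiable, $\|\nabla f_t\|\le G$, and $\nabla f_t$ is $\beta$-Lipschitz.

Throughout, $c$ and $C$ denote positive constants that depend only on $A,b,G,\beta$ and may change between lines. The horizon $T$ is sufficiently large, and $\tilde\Theta$ hides powers of $\log T$.

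### B. Notion of Regret

We study the minimax regret

$$\mathcal R^*(T)\triangleq\inf_{\text{learners}}\ \sup_{\{f_t,w_t\}}\mathbb E\,\mathcal R_u(T).$$

As in [1], superposition removes the disturbances. Relabel the inputs as $u_t\in\{-1,1\}$, let $p=(I-A)^{-1}b$, and define the nominal state by

$$y_{t+1}=Ay_t+bu_t,\qquad y_1=p.$$

The difference $x_t^d=x_t-y_t$ does not depend on the inputs. The nominal costs $g_t(y)=f_t(y+x_t^d)$ range over the same class as the $f_t$, and $\delta_t=\nabla g_t(y_t)$. A constant input $u$ drives $y_t$ to $up$ geometrically, so

$$\mathcal R_u(T)=\sum_{t=1}^T g_t(y_t)-\min_{u=\pm1}\sum_{t=1}^T g_t(up)+O(1). \tag{3}$$

We work with (3). All our lower bounds therefore hold for any given disturbance sequence, including zero.

### C. The Reachable Set

**Definition 4 (Attractor).** For $\sigma\in\{-1,1\}^{\mathbb N}$, let $\pi(\sigma)=\sum_{k\ge0}\sigma_kA^kb$. The attractor is the compact set $K$ of all such points, and $\sigma$ is an *address* of $\pi(\sigma)$.

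With $\phi_\pm(y)=Ay\pm b$, we have $K=\phi_+(K)\cup\phi_-(K)$. The set $K$ contains $\pm p$ and every $y_t$, so the regret is always at most $CT$.

Let $H=\Theta(\log T)$ be the least integer $H\ge\log T$ with $\|A^H\|\le1/T$. Given $z\in K$, take its lexicographically first address $\sigma$. The inputs $\sigma_{H-1},\dots,\sigma_0$ bring any state of $K$ to within $\operatorname{diam}(K)/T$ of $z$. We call them the *steering word* of $z$.

**Definition 5 (Chain cost).** A *chain* from $y$ to $y'$ is a finite sequence $y=z_0,\dots,z_m=y'$ in $K$, with *links* $\Delta_i=z_i-z_{i-1}$. For $\epsilon\ge0$, let

$$D_\epsilon(y,y')=\inf_{\text{chains}}\sum_i\big(\epsilon\|\Delta_i\|+\|\Delta_i\|^2\big),\qquad \omega(\epsilon)=D_\epsilon(-p,p),$$

$$\Phi(T)=\inf_{\epsilon>0}\big\{\epsilon^{-2}+T\omega(\epsilon)\big\}.$$

The function $\omega$ is concave, nondecreasing and continuous, and $\omega(\epsilon)\ge2\|p\|\epsilon$. Hence $cT^{2/3}\le\Phi(T)\le CT$.

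## III. LEARNING ALGORITHMS AND REGRET BOUNDS

### A. First-order lags

We call the plant a *first-order lag* if $Ab=ab$ for some $a\in[0,1)$. Its nominal state stays on the segment $[-p,p]$. When discussing lags, we identify this segment with $[0,1]$ and rescale the costs, so that

$$y_{t+1}=ay_t+(1-a)u_t,\qquad u_t\in\{0,1\},\qquad |g_t'|\le1.$$

For $a\ge1/2$, we have $K=[0,1]$. For $0<a<1/2$, $K$ is a Cantor set, and the gradients on $K$ do not determine $g_t(1)-g_t(0)$. This suggests that learning should fail below $a=1/2$. The true threshold is lower.

Algorithm 1 learns a duty cycle $\theta$. Put

$$v(\theta)=\theta(1-\theta),\qquad q=\frac{(1-a)v}{9H},\qquad P=q(1-q)^Hv,\qquad \psi=-\log v.$$

Define a distribution $\nu_\theta$ on $K$ as follows. Draw a uniform point of $[0,1]$. If it falls in a gap $(l,r)$ of $K$, move it to $r$ with probability $\theta$ and to $l$ otherwise.

**Algorithm 1: Duty-cycle learning**

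*Initialization:* $\eta=(TH)^{-1/2}$, $\theta_1=1/2$, $\zeta_0=0$. For $t=1,\dots,T$:

1. Draw a bit $\zeta_t$ with mean $\theta_t-v(\theta_t)(\zeta_{t-1}-\theta_t)$.
2. With probability $q(\theta_t)$, *launch a probe*, cancelling any probe in progress. To do so, draw $z\sim\nu_{\theta_t}$ and independent bits $\chi_0,\chi_1$ of mean $\theta_t$. If $m_0,\dots,m_{H-1}$ is the steering word of $z$, schedule $u_{t+j}=\chi_{m_j}$ for $0\le j<H$.
3. Apply the scheduled input if there is one, and $u_t=\zeta_t$ otherwise.
4. If the latest launch was in round $t-H$ and had $(\chi_0,\chi_1)=(0,1)$, call $t$ an *update round* and set $\hat\delta_t=g_t'(y_t)/P(\theta_t)$. Otherwise set $\hat\delta_t=0$.
5. Let $\theta_{t+1}$ minimize $(\eta\hat\delta_t-\psi'(\theta_t))\theta+\psi(\theta)$ over $[\eta H^2,1-\eta H^2]$.

**Theorem 6.** *Consider a first-order lag with pole $a$. If $a<1/3$, then $\mathcal R^*(T)=\Theta(T)$. If $a\ge1/3$, then*

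$$c\sqrt T\le\mathcal R^*(T)\le C\sqrt T\log^{3/2}T.$$

*Algorithm 1 attains the upper bound even if the gradients are not Lipschitz.*

*Proof (Sketch).* A probe misjudges $g_t(1)-g_t(0)$ only if $g_t$ has curvature inside the gaps. The same curvature makes dithering cheaper than the corresponding average of the two steady-state costs. This saving covers the bias when no gap is longer than the intervals flanking it, that is, when $1-2a\le a$. The negative correlation in Step 1 leaves room for probing even at $a=1/3$. The full proof is in Appendix II-A. ∎

### B. All other plants

For any other plant, the adversary can make every switch costly, so dithering no longer helps. Algorithm 2 holds one input for a long block and takes one measurement per block.

**Algorithm 2: Learning along a chain**

*Input:* a chain from $-p$ to $p$ of length $\ell=\sum_i\|\Delta_i\|$, and a block length $\tau\in[2H,T]$.

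*Initialization:* $n=\lfloor T/\tau\rfloor$, $\eta=1/(G\ell\sqrt n)$, $Z=0$. For each of the $n$ blocks:

1. Draw $U\in\{-1,1\}$ with $\Pr(U=1)=1/(1+e^{\eta Z})$.
2. Draw $i$ with probability $\|\Delta_i\|/\ell$, and draw $t^*$ uniformly from the last $\tau-H$ rounds of the block.
3. Apply the steering word of $z_i$ in the $H$ rounds before $t^*$, and apply $U$ in the other rounds.
4. Add $\ell\,\delta_{t^*}^\top\Delta_i/\|\Delta_i\|$ to $Z$.

Inputs after the last block are arbitrary.

**Theorem 7.** *If the plant is not a first-order lag, then*

$$c\,\Phi(T)\le\mathcal R^*(T)\le C\,\Phi(T)\log^{1/3}T.$$

*Moreover, $\mathcal R^*(T)=o(T)$ if $\omega(0)=0$, and $\mathcal R^*(T)=\Theta(T)$ otherwise.*

*Proof (Sketch).* The length of the chain bounds the noise in Step 4, and the sum of its squared links bounds the bias. For the converse, we extend a truncation of $D_\epsilon(-p,\cdot)$ to a smooth function $h$. Its values at $\pm p$ differ by $\omega(\epsilon)/3$, while its gradient on $K$ is $O(\epsilon)$ and vanishes after long runs of either input. The adversary adds $h$ or $-h$ to a noisy quadratic cost. Finding the sign takes order $\epsilon^{-2}$ switches, and failing to find it costs order $T\omega(\epsilon)$. The full proof is in Appendix II-B. ∎

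**Corollary 8.** *Suppose the plant is not a first-order lag.*

*(a) If $K$ is disconnected, then $\mathcal R^*(T)=\Theta(T)$. This happens whenever $A$ has a left eigenvector $e^*$ with $e^*b\neq0$ whose eigenvalue has modulus below $1/2$.*

*(b) If $N=2$, then $\mathcal R^*(T)=o(T)$ if and only if $K$ is connected.*

*(c) If $K$ contains a path of finite length from $-p$ to $p$, then $\mathcal R^*(T)=\tilde\Theta(T^{2/3})$. This happens whenever $N\ge2$, the pair $(A^2,b)$ is controllable, and $|\det A|\ge2^{-1/(2N)}$.*

The last condition holds for any stable, controllable, single-input continuous-time plant of order at least two under a fast enough zero-order hold.

## IV. CONNECTION TO HEBBAR AND LANGBORT

### A. Comparison of Input Sets

With a convex input set, the bound in [1] is $O(\sqrt T)$ for every stable plant, and it improves as the stability margin grows. With two inputs, fast dynamics are harmful. A fast mode makes the state jump across a region where gradients can never be measured. By Corollary 8(a), one such mode forces linear regret however slow the others are.

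### B. Comparison of Feedback

If the whole function $f_t$ were revealed, the learner could evaluate $g_t(\pm p)$, and a lazy experts algorithm [17] would give $O(\sqrt T)$ regret for every plant. The rates above thus come from combining a non-convex input set with the gradient feedback of [1].

If cost values were observed and uniformly bounded, batching a bandit algorithm [8] would give $O(T^{2/3})$. Neither [1] nor Assumption 3 bounds the values, and in that case observing them does not affect our lower bounds. Indeed, our hard costs are bounded on $K$. Adding independent offsets uniform on $[0,T^3]$ preserves the regret and lets the learner simulate the whole sequence of values to within total variation $O(T^{-2})$.

## V. EXAMPLES

*a) Scalar plants:* For $N=1$, the set $K$ is an interval exactly when $|a|\ge1/2$. Theorem 6 and Corollary 8 give

$$\mathcal R^*(T)=\begin{cases}\tilde\Theta(T^{2/3}), & -1<a\le-1/2,\\ \Theta(T), & -1/2<a<1/3,\\ \tilde\Theta(\sqrt T), & 1/3\le a<1.\end{cases}$$

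*b) The plant simulated in [1]:* Its matrix $A$ is circulant with spectral radius $1/3$. Its only real eigendirection, $(1,1,1)^\top$, lies outside the range of $B$. By Corollary 8(a), every two-point input set gives linear regret.

*c) Oscillators:* Let $N=2$, and let $A$ have non-real eigenvalues $\lambda,\bar\lambda$. In suitable coordinates, $y_{t+1}=\lambda y_t+u_t$ on $\mathbb C$. The set of $\lambda$ for which $K$ is connected is the Mandelbrot set for pairs of linear maps of Barnsley and Harrington [14]. By Corollary 8(b), these are exactly the poles that admit sublinear regret. The next result shows that the rate need not be $T^{2/3}$.

**Theorem 9.** *Let $\lambda\approx0.595744+0.254426i$ be a root of $2z^3-2z+1$, and let $\mu\approx1.66077$ be the solution greater than one of $\mu^3(\mu-1)^2=2$. The oscillator with poles $\lambda,\bar\lambda$ has*

$$\mathcal R^*(T)=\tilde\Theta\big(T^{2/(4-s)}\big),\qquad s=\frac{\log\mu}{\log(1/|\lambda|)}\approx1.1684.$$

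*The exponent is approximately $0.7063$.*

*Proof (Sketch).* This attractor is a known dendrite [16, Fig. 3], whose two halves touch at one point. A recursion through that point shows that order $\epsilon^{-s}$ links of length $\epsilon$ lead from $-p$ to $p$. A separation estimate rules out shortcuts, so $\omega(\epsilon)=\Theta(\epsilon^{2-s})$. The full proof is in Appendix II-D. ∎

## VI. CONCLUSIONS AND FUTURE WORKS

*a) Conclusions:* We determined, up to logarithmic factors, the minimax fixed-input regret of every stable linear plant with an on/off actuator and gradient feedback. The $\sqrt T$ rate survives only for first-order lags with pole at least $1/3$. For plants other than lags, the rate is set by the cheapest chains through the reachable set.

*b) Future Works:* We have not closed the logarithmic gaps. The upper bound in Theorem 7 uses Lipschitz gradients, and the rates may be worse without them. Other open questions are the classification for three or more input values, the set of exponents that occur, and whether connectedness suffices for sublinear regret when $N\ge3$.

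## APPENDIX I: RESULTS USED FROM THE LITERATURE

**(F1)** *Whitney extension* [18, Ch. VI, Thm. 4]. Let $E\subset\mathbb R^N$ be closed. Suppose $|h_0|\le M$ and $|h_0(y)-h_0(y')|\le M\|y-y'\|^2$ on $E$. Then $h_0$ has a differentiable extension $h$ to $\mathbb R^N$ with $\nabla h=0$ on $E$, such that $|h|$, $\|\nabla h\|$ and the Lipschitz constant of $\nabla h$ are at most $C_NM$.

**(F2)** [19]. The critical values of a function $\mathbb R^2\to\mathbb R$ with Lipschitz gradient form a null set.

**(F3)** [20]. The set $K$ is connected if and only if $\phi_+(K)$ meets $\phi_-(K)$.

**(F4)** [15, Thm. 1.1 and Cor. 1.8]. If $N\ge2$, the matrix $M$ is stable, $(M,b)$ is controllable, and $|\det M|\ge2^{-1/N}$, then the attractor of $(M,b)$ is connected and has nonempty interior.

## APPENDIX II: PROOFS

### A. Proof of Theorem 6

For a differentiable convex $g$ and $u^*\in\{0,1\}$, define

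$$\Delta_g=g(1)-g(0),\qquad \Gamma_g=g(0)+g(1)-g(a)-g(1-a)\ge0,$$

$$\Psi_g(\theta)=(\theta-u^*)\Delta_g-v(\theta)\Gamma_g.$$

The next two lemmas place $\Psi_g$ between the true regret and its estimate.

**Lemma 10.** *If $a\ge1/3$, then $\Psi_g(\theta)\le(\theta-u^*)\int g'\,d\nu_\theta$.*

*Proof.* For $a\ge1/2$, the integral equals $\Delta_g$. Let $a<1/2$. A gap $(l,r)$ contributes

$$(r-l)\big[(1-\theta)g'(l)+\theta g'(r)\big]-\int_l^r g'$$

to $\int g'd\nu_\theta-\Delta_g$. Since $g'$ is nondecreasing,

$$-(1-\theta)\Sigma\le\int g'd\nu_\theta-\Delta_g\le\theta\Sigma,\qquad \Sigma=\sum_{\text{gaps}}(r-l)\big(g'(r)-g'(l)\big).$$

It therefore suffices to show that $\Sigma\le\Gamma_g$. Each gap has length $(1-2a)a^k\le a^{k+1}$ for some $k\ge0$, and is flanked inside $[0,1]$ by two intervals of length $a^{k+1}$. Thus $r-l\le\min\{y,1-y,a\}$ for $y\in(l,r)$. Integration by parts gives

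$$\Sigma\le\int_0^1\min\{y,1-y,a\}\,dg'(y)=\int_{1-a}^1g'-\int_0^ag'=\Gamma_g.\qquad∎$$

**Lemma 11.** *Let $|g'|\le1$. Let $y\in[0,1]$ and $u\in\{0,1\}$ be random, with both means within $\varepsilon$ of $\theta$ and $\mathbb E[yu]\le\theta^2+\varepsilon$. Then $y^+=ay+(1-a)u$ satisfies*

$$\mathbb E\,g(y^+)-g(u^*)\le\Psi_g(\theta)+C\varepsilon.$$

*Proof.* The function $e(y)=g(0)+y\Delta_g-g(y)$ is concave and vanishes at $0$ and $1$. Considering $u=0$ and $u=1$ separately gives

$$e(y^+)\ge y(1-u)\,e(a)+(1-y)u\,e(1-a).$$

Both $y(1-u)$ and $(1-y)u$ have mean at least $v(\theta)-2\varepsilon$. The numbers $e(a)$ and $e(1-a)$ are nonnegative and sum to $\Gamma_g$. Now take expectations in $g(y^+)-g(u^*)=(y^+-u^*)\Delta_g-e(y^+)$. ∎

**Upper bound.** Fix $u^*$, and let $\mathcal F_k$ be the history before round $k$.

*Step 1: the estimator.* A launch in round $k$ rules out updates in rounds $k,\dots,k+H-1$, so $\theta_k=\dots=\theta_{k+H}$. Given $\mathcal F_k$, round $t=k+H$ is therefore an update round with probability exactly $P(\theta_k)$, independently of the target $z$. In particular, $\mathbb E|\hat\delta_t|\le1$.

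In an update round, $|y_t-z|\le1/T$, and so

$$g_t'(z-1/T)\le g_t'(y_t)\le g_t'(z+1/T).$$

Apply Lemma 10 to $g_t(\cdot-1/T)$ if $u^*=0$, and to $g_t(\cdot+1/T)$ if $u^*=1$. The shift changes $\Psi$ by $O(1/T)$. Hence, for $t>H$,

$$\mathbb E\,\Psi_{g_t}(\theta_{t-H})\le\mathbb E[\hat\delta_t(\theta_t-u^*)]+C/T. \tag{4}$$

*Step 2: the updates.* Write $v_t=v(\theta_t)$. Since $P\ge cv^2/H$, we have

$$|\psi'(\theta_{t+1})-\psi'(\theta_t)|\le\eta|\hat\delta_t|\le C\eta H/v_t^2.$$

Also $\psi''\ge1/(2v^2)\ge1/(8v_t^2)$ within distance $v_t$ of $\theta_t$. It follows that

$$\min\{|\theta_{t+1}-\theta_t|,\,v_t\}\le\alpha\triangleq C\eta H.$$

For large $T$, $v_t\ge\eta H^2/2>\alpha$, so $|\theta_{t+1}-\theta_t|\le\alpha$. Moreover, distinct update rounds are more than $H$ rounds apart.

Let $\theta^*$ be the point of $[\eta H^2,1-\eta H^2]$ nearest to $u^*$, and let $\mathcal B$ be the Bregman divergence of $\psi$. Optimality of $\theta_{t+1}$ gives

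$$\eta\hat\delta_t(\theta_{t+1}-\theta^*)\le\mathcal B(\theta^*,\theta_t)-\mathcal B(\theta^*,\theta_{t+1}).$$

Summing, and using $\mathcal B(\theta^*,1/2)\le C\log T$ and $\mathbb E|\hat\delta_t|\le1$, we get

$$\mathbb E\sum_t\hat\delta_t(\theta_t-u^*)\le\frac{C\log T}{\eta}+(\alpha+\eta H^2)T. \tag{5}$$

*Step 3: the incurred cost.* Fix $t>2H$, condition on $\mathcal F_{t-2H}$, and put $\theta=\theta_{t-2H}$ and $v=v(\theta)$. Consider a *frozen* run that uses $\theta$ in all of the rounds $t-2H,\dots,t$. The actual parameter stays within $2\alpha$ of $\theta$ during these rounds. In each round it enters only through at most five coins, whose biases are Lipschitz in it. The two runs can thus be coupled so that their inputs agree with probability at least $1-CH\alpha$.

In the frozen run, $\{\zeta_k\}$ is a Markov chain independent of the probes, and

$$\mathbb E[\zeta_k-\theta\mid\zeta_{k-1}]=-v(\zeta_{k-1}-\theta).$$

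For $t-H\le k\le t$, since $v^H\le1/T$,

$$\mathbb E\zeta_k=\theta+O(1/T),\qquad \mathbb E[(\zeta_t-\theta)(\zeta_k-\theta)]=(-v)^{t-k}v+O(1/T).$$

Probes launched before round $t-2H$ schedule no input in this range, and later probes schedule bits of mean $\theta$. Furthermore,

$$y_t=(1-a)\sum_{j=1}^Ha^{j-1}u_{t-j}+O(1/T).$$

So $u_t$ and $y_t$ have mean $\theta+O(1/T)$, even conditionally on the launch times.

The probability of a launch in rounds $t-2H,\dots,t$ is at most $3Hq=(1-a)v/3\le1/12$. Conditionally on a launch, the bound $u_ty_t\le u_t$ gives $\mathbb E[u_ty_t]-\theta^2\le v+O(1/T)$. Conditionally on no launch, summing the geometric series gives

$$\mathbb E[u_ty_t]-\theta^2=-\frac{(1-a)v^2}{1+av}+O(1/T).$$

Combining the two cases,

$$\mathbb E[u_ty_t]-\theta^2\le(1-a)v^2\Big(\frac13-\frac{11}{12}\cdot\frac45\Big)+\frac CT\le\frac CT.$$

Lemma 11 applies to the frozen run. By the coupling, the actual run satisfies

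$$\mathbb E\,g_{t+1}(y_{t+1})-g_{t+1}(u^*)\le\mathbb E\,\Psi_{g_{t+1}}(\theta_{t-2H})+CH\alpha. \tag{6}$$

Finally, $\Psi_{g_{t+1}}$ is $C$-Lipschitz and $|\theta_{t+1-H}-\theta_{t-2H}|\le2\alpha$. Combining (4)–(6), and charging $CH$ for the first $2H+1$ rounds, bounds the expected regret by

$$C\Big(H+\frac{\log T}{\eta}+\eta H^2T\Big)\le C\sqrt T\log^{3/2}T.$$

**Lower bounds.** Take $g_t(y)=c\,\xi_ty$ with independent uniform signs $\xi_t$. The learner's expected cost is zero, while the better steady state has expected cost at most $-c\sqrt T$. This proves the bound $c\sqrt T$.

Now let $a<1/3$ and $\varepsilon=(1/3-a)/2$. For $j=1,2$, consider the time-invariant cost

$$g^{(j)}(y)=(y-j/3)_+-(1/3+\varepsilon)y.$$

Convolve it with a smooth symmetric density supported in $[-\varepsilon,\varepsilon]$. This changes nothing on $[0,a]\cup[1-a,1]\supset K$. A constant multiple of the result, extended to $\mathbb R^N$ by orthogonal projection, satisfies Assumption 3.

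The two costs have the same derivative on $K$, so $m=T^{-1}\mathbb E\sum_tu_t$ does not depend on $j$. We have

$$(y_{t+1}-j/3)_+\ge(1-a-j/3)u_t,\qquad \sum_ty_t=\sum_tu_t+O(1).$$

The learner's expected cost is therefore at least $Tm(\varepsilon+(1-j)/3)-C$. Since $g^{(1)}(0)=0$ and $g^{(2)}(1)=-\varepsilon$, one of the two regrets is at least

$$T\max\{m\varepsilon,\ \varepsilon-m/3\}-C\ge\varepsilon^2T-C.\qquad∎$$

### B. Proof of Theorem 7

**Upper bound.** Put $V=\sum_i\|\Delta_i\|^2$. Smoothness gives

$$\Big|\sum_i\nabla g_t(z_i)^\top\Delta_i-\big(g_t(p)-g_t(-p)\big)\Big|\le\beta V/2.$$

Let $J_k$ be the average of $g_t(p)-g_t(-p)$ over the last $\tau-H$ rounds of block $k$, and let $\hat J_k$ be the increment of $Z$ in that block. Then $|\hat J_k|\le G\ell$. Including the steering error, the mean of $\hat J_k$ given the earlier blocks is within $C(V+\ell/T)$ of $J_k$.

Let $\theta_k$ be the probability in Step 1 of the algorithm. For $\iota\in\{0,1\}$, the standard exponential-weights bound is

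$$\sum_k\hat J_k(\theta_k-\iota)\le\frac{\log2}{\eta}+\frac{\eta nG^2\ell^2}{8}\le G\ell\sqrt n.$$

By stability, $\sum_t\|y_t-Up\|\le CH$ within each block. The expected regret of block $k$ against $(2\iota-1)p$ is therefore at most $CH+(\tau-H)\mathbb E[J_k(\theta_k-\iota)]$. Sum over the blocks and add $C\tau$ for the remaining rounds. Since $\ell\ge2\|p\|$ and $\tau\le T$,

$$\mathbb E\,\mathcal R_u(T)\le C\big(TH/\tau+\ell\sqrt{T\tau}+TV\big). \tag{7}$$

Write $\Phi=\Phi(T)$. Choose $\epsilon$ with $\epsilon^{-2}+T\omega(\epsilon)\le2\Phi$, and a chain with $\epsilon\ell+V\le2\omega(\epsilon)$. Then $TV\le4\Phi$ and $T\ell\le C\Phi^{3/2}$. Take $\tau=\lceil TH^{2/3}/\Phi\rceil$, which is at most $T$ for large $T$. If $\tau\ge2H$, then (7) is at most $CH^{1/3}\Phi$. If $\tau<2H$, then $T\le2H^{1/3}\Phi$, and every learner meets the bound.

Applying (7) to a fixed chain with $\tau=\lceil\sqrt T\rceil$ gives $\limsup_T\mathcal R^*(T)/T\le CV$. Hence $\omega(0)=0$ implies sublinear regret.

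**Lower bound.** We need two lemmas. Set $u_t=1$ for $t\le0$, and let $S$ be the number of $t\le T$ with $u_t\ne u_{t-1}$.

**Lemma 12.** *If the plant is not a first-order lag, there is a matrix $Q\succ0$ such that every input sequence satisfies*

$$\sum_{t=1}^T\big(y_t^\top Qy_t-p^\top Qp\big)\ge S-C.$$

*Proof.* Let $e_t=y_t-u_tp$ and $e_0=0$. Then

$$y_{t+1}=u_tp+Ae_t,\qquad e_{t+1}=Ae_t-(u_{t+1}-u_t)p.$$

The second identity gives $\sum_{t\le T}\|e_t\|\le CS$ by stability. It also gives $S\le C\sum_{t\le T}\|e_t\|^2$.

Suppose first that $Ap\notin\mathbb Rp$, and let $\Pi$ be the orthogonal projection onto $p^\perp$. The map $e\mapsto(\Pi e,\Pi Ae)$ is injective and sends $e_t$ to $(\Pi y_t,\Pi y_{t+1})$. Thus $\sum_t\|\Pi y_t\|^2\ge cS-C$. Moreover,

$$\sum_t(\|y_t\|^2-\|p\|^2)\ge-C\sum_t\|e_t\|\ge-CS.$$

So $Q=I+\Lambda\Pi$ works for a large constant $\Lambda$.

Otherwise $Ap=ap$, which is equivalent to $Ab=ab$, and so $a<0$. Taking squared norms in $(1-a)u_tp=y_{t+1}-ay_t$ gives

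$$(1-a)^2\|p\|^2=(1-a)\|y_{t+1}\|^2-a(1-a)\|y_t\|^2+a\|y_{t+1}-y_t\|^2.$$

Since $y_{t+1}-y_t=-(1-a)e_t$, summing yields

$$\sum_t(\|y_t\|^2-\|p\|^2)=|a|\sum_t\|e_t\|^2+O(1).$$

A large multiple of $I$ works. ∎

**Lemma 13.** *There are $n_0$ and $\epsilon_0>0$ such that the sets $K_\pm=\phi_\pm^{n_0}(K)$ are disjoint and, for each $\epsilon\in[0,\epsilon_0]$, some function $h:\mathbb R^N\to\mathbb R$ has the following properties:*

1. *$|h|$, $\|\nabla h\|$ and the Lipschitz constant of $\nabla h$ are at most $C$;*
2. *$h=\pm\omega(\epsilon)/6$ and $\nabla h=0$ on $K_\pm$;*
3. *$\|\nabla h\|\le C\epsilon$ on $K$.*

*Proof.* Write $D=D_\epsilon$, $\omega=\omega(\epsilon)$, and $\kappa_k=\max\{\|A^k\|,\|A^k\|^2\}$. The function $D$ is a pseudometric. A composition of $k$ of the maps $\phi_\pm$ sends chains to chains and multiplies their cost by at most $\kappa_k$.

Given an address $\sigma$, define

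$$\sigma^{(-1)}=(1,1,\dots),\qquad \sigma^{(k)}=(\sigma_0,\dots,\sigma_{k-1},\sigma_k,\sigma_k,\dots). \tag{8}$$

The addresses $\sigma^{(k-1)}$ and $\sigma^{(k)}$ share their first $k$ symbols and are constant afterwards. Their points are thus at $D$-distance at most $\kappa_k\omega$. These points converge to $\pi(\sigma)$, so $D(p,y)\le\omega\sum_k\kappa_k$ for every $y\in K$. By symmetry, the same holds for $-p$.

Since $\phi_\pm$ fixes $\pm p$, we get $D(\pm p,y)\le\kappa_{n_0}\omega\sum_k\kappa_k$ on $K_\pm$. Choose $n_0$, independently of $\epsilon$, so that this is at most $\omega/3$ and the sets $K_\pm$ are disjoint. Let $\epsilon_0$ be the distance between them.

Let $h_0(y)$ be $D(-p,y)-\omega/2$ clipped to $[-\omega/6,\omega/6]$. Then $h_0=\pm\omega/6$ on $K_\pm$, and

$$|h_0(y)-h_0(y')|\le\epsilon\|y-y'\|+\|y-y'\|^2\quad\text{on }K.$$

If $\epsilon=0$, take $E=K$. Otherwise, form $E$ by adding to $K_+\cup K_-$ a maximal set of points of $K$ that are at distance at least $\epsilon$ from $K_+\cup K_-$ and from each other. Two distinct points of $E$ either lie in the same set $K_\pm$ or are at least $\epsilon$ apart. Hence $|h_0(y)-h_0(y')|\le2\|y-y'\|^2$ on $E$, and (F1) gives properties 1 and 2. Every point of $K$ is within $\epsilon$ of $E$, where $\nabla h=0$, which gives property 3. ∎

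Let $\epsilon$ solve $\epsilon^{-2}=T\omega(\epsilon)$. Then $\Phi(T)\le2\epsilon^{-2}$, and $\epsilon\le\epsilon_0$ for large $T$. Let $\xi_t$ be independent random vectors with a fixed symmetric, compactly supported density whose square root is Lipschitz. Consider the two random environments

$$g_t^\pm(y)=\Lambda\,y^\top Qy\pm h(y)+\xi_t^\top y.$$

For a large constant $\Lambda$, these costs are convex with uniformly Lipschitz gradients.

To bound the gradients globally, take the infimal convolution with $G'\|\cdot\|$, where the constant $G'$ bounds them on $K$. This restricts the convex conjugate to a ball, so it preserves convexity and smoothness. It changes neither values nor gradients on $K$. A final constant rescaling, which we suppress, gives Assumption 3.

Call round $t$ *exposed* if $y_t\notin K_+\cup K_-$. Let $X$ count the exposed rounds, and let $T_\pm$ count the rounds with $y_t\in K_\pm$. A round preceded by $n_0$ equal inputs is not exposed, so $X\le n_0S$.

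In environment $\pm$, compare the learner with the steady state $\mp p$. The noise contributes zero in expectation because $\xi_t$ is independent of $y_t$. By Lemmas 12 and 13, for $\Lambda$ large enough,

$$\mathbb E_\pm\mathcal R_u(T)\ge\mathbb E_\pm\Big[\Lambda S-CX+\frac{\omega(\epsilon)}3T_\pm\Big]-O(1)\ge\mathbb E_\pm\Big[X+\frac{\omega(\epsilon)}3T_\pm\Big]-O(1). \tag{9}$$

Let $n=\lfloor c\epsilon^{-2}\rfloor$. Stop the interaction just before the feedback of the $(n+1)$st exposed round, if there is one. Given the history, the feedback in an unexposed round has the same law in both environments. In an exposed round, the two laws are translates of each other by a vector of norm at most $C\epsilon$. Their Hellinger affinity is then at least $1-C\epsilon^2$, by the choice of density.

Fix the learner's random seed. Backward induction over the rounds shows that, with at most $j$ exposed observations left, the laws of the remaining transcript have affinity at least $(1-C\epsilon^2)^j$. For $c$ small enough, the two stopped transcripts are therefore within total variation $1/4$. Since $\epsilon^{-2}\le CT$, we may also ensure that $n\le T/2$.

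The events $\mathcal E_0=\{X>n\}$ and $\mathcal E_\pm=\{X\le n,\ T_\pm\ge T/4\}$ cover all outcomes and are determined by the stopped transcript. Hence

$$\Pr\nolimits_+(\mathcal E_0)+\Pr\nolimits_+(\mathcal E_+)+\Pr\nolimits_-(\mathcal E_-)\ge3/4.$$

One of the three terms is at least $1/4$. By (9), the expected regret in one of the environments is at least

$$\tfrac14\min\{n,\ T\omega(\epsilon)/12\}-O(1)\ge c\,\Phi(T).$$

Some realization of $\{\xi_t\}$ gives a fixed cost sequence with at least this regret. Finally, $\Phi(T)\ge T\omega(0)$, so the regret is linear when $\omega(0)>0$. ∎

### C. Proof of Corollary 8

(a) If $K$ is disconnected, then by (F3) the compact sets $\phi_\pm(K)$ are a positive distance apart. Every chain from $-p$ to $p$ has a link crossing between them, so $\omega(0)>0$.

If $e^*A=\lambda e^*$ with $|\lambda|<1/2$ and $e^*b\ne0$, then any $y\in\phi_+(K)$ and $y'\in\phi_-(K)$ satisfy

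$$|e^*(y-y')|\ge2|e^*b|\Big(1-\frac{|\lambda|}{1-|\lambda|}\Big)>0.$$

So $K$ is disconnected.

(b) Suppose that $K$ is connected and $\omega(0)>0$. Lemma 13 with $\epsilon=0$ gives a function $h$ with Lipschitz gradient, critical at every point of $K$, for which $h(K)$ is a nondegenerate interval. This contradicts (F2). Thus connectedness implies $\omega(0)=0$, and the converse is (a).

(c) Finely subdividing a path of length $\ell$ gives $\omega(\epsilon)\le\ell\epsilon$. Hence $\Phi(T)=\Theta(T^{2/3})$.

For the sufficient condition, let $W$ be the attractor of $(A^2,b)$, so that $K=W+AW$. By (F4), $W$ is connected and has nonempty interior $W^\circ$. The set

$$\Omega=(W^\circ\times W)\cup(W\times W^\circ)$$

is connected. Since $A$ is invertible, its image

$$O=(W^\circ+AW)\cup(W+AW^\circ)$$

under $(y,y')\mapsto y+Ay'$ is an open connected subset of $K$. The map $(y,y')\mapsto(A^2y'\pm b,\,y)$ sends $\Omega$ into itself, so $\phi_\pm(O)\subset O$.

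Fix $o\in O$ and polygonal paths in $O$ from $o$ to $\phi_\pm(o)$. Their images under $\phi_\pm^k$, $k\ge0$, have summable lengths and concatenate to paths in $K$ from $o$ to $\pm p$. ∎

### D. Proof of Theorem 9

A linear change of coordinates changes $\omega$ by at most a constant factor, so we take $\pi(\sigma)=\sum_k\sigma_k\lambda^k$. By Theorem 7, it suffices to prove $\omega(\epsilon)=\Theta(\epsilon^{2-s})$ as $\epsilon\to0$.

Write $\mathsf p,\mathsf m$ for the symbols $1,-1$, and let a bar denote the exchange of these symbols. Put $\gamma=\mathsf{mmp}^\infty$. The power series with coefficient sequence $\mathsf p\gamma$ is

$$F^*(z)=1-z-z^2+\frac{z^3}{1-z}=\frac{1-2z+2z^3}{1-z}.$$

It vanishes at $\lambda$, so $\pi(\mathsf p\gamma)=\pi(\mathsf m\bar\gamma)=0$.

*Step 1: separation.* Let $F$ be a power series with coefficients in $\{-1,0,1\}$ that first differs from $F^*$ at an index $m\ge1$. We claim that

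$$|F(\lambda)|\ge|\lambda|^{m+1}/4. \tag{10}$$

Subtracting $F^*(\lambda)=0$ gives $F(\lambda)=\lambda^{m+1}(r-r^*)$, where

$$r=\sum_{k\ge0}F_{m+1+k}\lambda^k,\qquad r^*=\sum_{k\ge0}F^*_{m+1+k}\lambda^k+\frac{F_m^*-F_m}{\lambda}.$$

Since $|\lambda|\approx0.6478$,

$$|r|\le\frac1{1-|\lambda|}<2.85,\qquad |\operatorname{Im}r|\le\operatorname{Im}\lambda+\frac{|\lambda|^2}{1-|\lambda|}<1.45.$$

The sum in $r^*$ equals $1/(1-\lambda)\approx1.7718+1.1151i$ if $m\ge2$, and that number minus $2$ if $m=1$. Also, $1/\lambda\approx1.4196-0.6063i$.

If $m\in\{1,2\}$, then $F_m^*-F_m\le-1$, so $\operatorname{Im}r^*>1.72$. If $m\ge3$, then $F_m^*-F_m\ge1$, so $\operatorname{Re}r^*>3.19$. In both cases $|r-r^*|>1/4$, which proves (10).

*Step 2: counting links.* We use a recursion in the manner of graph-directed constructions [21]. Let $d_0$ be the discrete metric on addresses. Define the symmetric function $d_{n+1}$ by

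$$d_{n+1}(\mathsf p\sigma,\mathsf p\sigma')=d_{n+1}(\mathsf m\sigma,\mathsf m\sigma')=d_n(\sigma,\sigma'),$$

$$d_{n+1}(\mathsf p\sigma,\mathsf m\sigma')=d_n(\sigma,\gamma)+d_n(\bar\gamma,\sigma').$$

This glues two copies of $d_n$ at one point. By induction, each $d_n$ is a pseudometric invariant under the exchange of symbols. Also by induction, $\pi(\sigma)$ and $\pi(\sigma')$ are joined by a chain of $d_n(\sigma,\sigma')$ links, each of length at most $|\lambda|^n\operatorname{diam}K$.

Let

$$L_n=d_n(\mathsf p^\infty,\mathsf m^\infty),\qquad X_n=d_n(\mathsf p^\infty,\gamma),\qquad Y_n=d_n(\bar\gamma,\mathsf{mp}^\infty).$$

All three equal $1$ at $n=0$. With $L_{-1}=L_{-2}=1$, the definition gives

$$L_{n+1}=2X_n,\qquad X_{n+1}=X_n+Y_n,\qquad Y_{n+1}=Y_n+L_{n-2}.$$

This recursion has nonnegative coefficients and the positive solution $(2\mu^{n-1},\mu^n,(\mu-1)\mu^n)$. Comparison with multiples of that solution gives $L_n=\Theta(\mu^n)$.

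Choose $n$ with $|\lambda|^n\le\epsilon<|\lambda|^{n-1}$. Since $\mu=|\lambda|^{-s}$,

$$\omega(\epsilon)\le CL_n\epsilon^2\le C\epsilon^{2-s}.$$

*Step 3: no shortcuts.* Passing through the addresses in (8) gives

$$d_n(\mathsf p^\infty,\sigma)\le1+\sum_{k=0}^{n-1}L_{n-k}\le C\mu^n.$$

Thus $\varrho=\limsup_n\mu^{-n}d_n$ is a bounded pseudometric. It satisfies $\varrho(\mathsf p^\infty,\mathsf m^\infty)>0$ and $\varrho(\mathsf p\gamma,\mathsf m\bar\gamma)=0$. We claim that

$$\varrho(\sigma,\sigma')\le C|\pi(\sigma)-\pi(\sigma')|^s. \tag{11}$$

Deleting a common first symbol multiplies both sides by $\mu$, so we may assume that $\sigma_0=1$ and $\sigma_0'=-1$. Let $F$ have coefficients $(\sigma_k-\sigma_k')/2$. Every coefficient of $F^*$ is $\pm1$. So if $F=F^*$, then $(\sigma,\sigma')=(\mathsf p\gamma,\mathsf m\bar\gamma)$ and both sides vanish.

Otherwise, let $m$ be the first index at which $F$ and $F^*$ differ. Then $\sigma$ and $\sigma'$ share their first $m$ symbols with $\mathsf p\gamma$ and $\mathsf m\bar\gamma$, respectively. The triangle inequality gives $\varrho(\sigma,\sigma')\le C\mu^{-m}=C|\lambda|^{sm}$. Since $\pi(\sigma)-\pi(\sigma')=2F(\lambda)$, the claim follows from (10).

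By (11) and the triangle inequality, every chain from $-p$ to $p$ satisfies $\sum_i|\Delta_i|^s\ge c$. Since $1<s<2$, we have $\epsilon r+r^2\ge\epsilon^{2-s}r^s$ for all $r\ge0$. Therefore $\omega(\epsilon)\ge c\,\epsilon^{2-s}$, and $\Phi(T)=\Theta(T^{2/(4-s)})$. ∎
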